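# A Filled Function with Instance-Optimal Certification Cost for Lipschitz and $C^{1,1}$ Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A filled function is constructed whose valley becomes finer where the objective $f$ approaches the current value $f(x^*)$. We assume that $n\ge2$ and that the derivative of $f$ of order $s-1$ is Lipschitz with a known constant $H$. Normalized gradient descent on the filled function either yields a lower point, if necessary by one step on the Taylor model, or proves that $x^*$ is $\varepsilon$-optimal. Suppose that the domain is a cube containing a global minimizer, that $x^*$ is $2\varepsilon$-optimal, and that $H$ is at least four times the true constant. For $s=1,2$, the number of steps is then at most a dimensional constant times the fewest evaluations with which any deterministic method can certify this particular $f$. For $s\ge3$ one logarithm is lost. When $s\ge2$ and the global minimizers are nondegenerate, the descent takes $O(\log(1/\varepsilon))$ steps and has bounded length. Search paths that do not depend on $f$ cannot match this.

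**Key words:** Global optimization, Filled function method, Optimality certificate, Instance optimality, Peano curve

## 1. Introduction

Deterministic methods of global optimization include two families with different strengths. Covering and branch-and-bound methods prove their answers, and their effort adapts to the objective [2, 6, 8]. Auxiliary function methods use only local descent to pass from one minimizer to a better one [5, 7, 9, 15], but an unsuccessful search usually proves nothing. This paper gives a method of the second kind with the adaptive guarantees of the first.

The problem is
$$(P)\qquad \min_{x\in X}f(x),$$
where $X\subset\mathbb R^n$ is compact and $n\ge2$. For an integer $s\ge1$, let $\mathcal F_s(H)$ be the class of $C^{s-1}$ functions on $\mathbb R^n$ whose derivative of order $s-1$ is $H$-Lipschitz in the operator norm. We assume that $f\in\mathcal F_s(H)$ with $H$ known.

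Filled functions are due to Ge [5]. Given a local minimizer $x^*$, we require the following of a filled function $p$:

(P1) $x^*$ is a strict local maximizer of $p$.

(P2) $p$ has no stationary point $x\ne x^*$ with $f(x)\ge f(x^*)$.

(P3) If $x_2^*$ is a lower isolated minimizer of $f$ and $x''$ is close to it, then on the line through $x^*$ and $x''$ the function $p$ has a local minimizer in the basin of $x_2^*$.

As is now customary, we omit Ge's further clause that the whole basin of $x^*$ lie in a hill of $p$. Zhang, Ng, Li and Tian [15] obtained such properties for Lipschitz $f$ with
$$f(x^*)-\min\{f(x^*),f(x)\}-\rho\|x-x^*\|^2+\mu\max\{0,f(x)-f(x^*)\}^2. \tag{1.1}$$
Their thresholds for $\mu$ and $\rho$ involve the Lipschitz constant and the depth of the lower basin. They observed in an example that the last term of (1.1) widens the range of successful initial directions from $64^\circ$ to $74^\circ$. They also noted that the number of initial points grows exponentially with $n$.

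Later work supplied smooth globally convexized functions [7], true local minimizers in the lower region [9], almost sure convergence under random starts [17], and parameter-free formulas [14]. We know of no published filled function whose search cost is bounded by the intrinsic difficulty of the individual objective.

We obtain such a bound by letting the values of $f$ above $f(x^*)$ control the shape of the valley of $p$. For $s=1$ the construction needs only a Lipschitz constant and a depth $\varepsilon$, as (1.1) does. The results are as follows.

- The function satisfies (P1) and (P2). It satisfies (P3) for all minimizers lower by more than $\varepsilon/2$, and these are local minimizers of $p$ itself (Theorems 2.1–2.3).
- The descent finds a lower point or proves $\varepsilon$-optimality, with an explicit bound on the number of steps (Theorem 3.1).
- Under the assumptions in the abstract, this bound is optimal for each individual $f$, up to a constant for $s\le2$ and a logarithm for $s\ge3$ (Theorem 4.1).
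- Under a growth condition the descent has bounded length (Theorem 4.2). A function of $x$ and $f(x)$ that satisfies (P2) without any threshold cannot do this with the same guarantee (Theorem 4.3).

Several ingredients are borrowed. Peano's curve [10] has long been used in optimization [3, 12], and winding valleys occur in lower bounds for local minimization [13]. Transporting a function by a self-similar flow follows the planar "Peano snake" of [1]. Counting by the integral of a Lipschitz size function is familiar from mesh generation [11]. For $s=1$, the optimal certification cost and its attainment by covering methods are known [2, 6, 16], and our lower bound uses the same hidden-bump argument. What is new is that descent on a filled function attains this cost.

Section 2 constructs the function. Section 3 describes the search and an algorithm, Section 4 analyses the cost, and Section 5 concludes.

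## 2. The filled function and its properties

After translating and rescaling, we assume
$$x^*=0,\qquad X\subset Q=[-1,1]^n,\qquad H=1,\qquad 0<\varepsilon\le1.$$
Constants $c,C>0$ depend only on $n$, and in Section 4 also on $s$. Two small constants $\beta$ and $\nu\le\beta$, depending only on $n$, will be chosen in that order. Fix a nondecreasing $C^\infty$ function $\sigma$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$ and equals $1$ on $[1,\infty)$.

Put $h=f-f(x^*)$, and let $T_x$ be the Taylor polynomial of $h$ at $x$ of degree $s-1$. Define
$$R(x)=\min_{y\in X}\max\Big\{\|x-y\|,\ \big[\tfrac12(T_x(y)+\varepsilon)_+\big]^{1/s}\Big\}, \tag{2.1}$$
and let $y_x$ attain the minimum. Set
$$r_0=(\varepsilon/6)^{1/s},\qquad r(x)=\min\{1,\max\{R(x),r_0\}\},\qquad t(x)=\nu\,r(x).$$
The proposed function is
$$p(x)=-\sigma(z)\,F(x,t(x))+z\,\sigma(-z),\qquad z=2+4h(x)/\varepsilon, \tag{2.2}$$
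where $F$ is the smooth function (2.5) below. The symbol $\nabla F$ always means the gradient in $x$ at fixed $t$. For $s=1$ we have $R=\max\{\operatorname{dist}(\cdot,X),(h+\varepsilon)_+/2\}$, so no derivatives of $f$ enter $p$.

**Lemma 2.1.** *The function $R$ is $1$-Lipschitz. If $y\in X$ and $\|y-x\|<R(x)$, then $h(y)+\varepsilon\ge R(x)^s$. Moreover, $\|x-y_x\|\le R(x)$ and $h(y_x)+\varepsilon\le3R(x)^s$.*

*Proof.* The last two assertions follow from (2.1) and $|h(y)-T_x(y)|\le\|y-x\|^s$.

Fix $y$, and move $x$ along a line at unit speed. The derivative of $T_x(y)$ telescopes, and almost everywhere its modulus is at most $\|y-x\|^{s-1}/(s-1)!$. Let $a$ be the maximum in (2.1) at $(x,y)$, and let $b=\|x'-x\|$. Then $\|x'-y\|\le a+b$ and
$$T_{x'}(y)+\varepsilon\le2a^s+(a+b)^s-a^s\le2(a+b)^s.$$
Thus the maximum is $1$-Lipschitz in $x$ for each $y$, and so is $R$. □

The next lemma provides a valley floor at every scale $t$. Neighbouring strands stay a distance of order $t$ apart, and the floor moves at bounded speed as $t$ varies.

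**Lemma 2.2.** *There is a $C^\infty$ family of proper curves $\gamma_t:\mathbb R\to\mathbb R^n$, $0<t\le2$, with $\gamma_t(0)=0$ and $\gamma_2(u)=ue_1$, such that*
$$\|\partial_u^i\partial_t^j\gamma_t(u)\|\le Ct^{1-ni-j}\qquad(1\le i+j\le3), \tag{2.3}$$
$$\|\gamma_t(u)-\gamma_t(u')\|\ge c\min\{t,\ t^{1-n}|u-u'|\}. \tag{2.4}$$
*The limit $\gamma_0$ satisfies $\|\gamma_t-\gamma_0\|\le Ct$ and $\gamma_0([-1,1])=Q$. For continuous $\psi$,*
$$\int_{-1}^1\psi(\gamma_0(u))\,du=2^{1-n}\int_Q\psi.$$

*Proof.* **Polygons.** For $m\in\{-1,0,1\}$, put $g(v)=(-1)^{m+1}(3v-2m)$ when $|3v-2m|\le1$. For $\alpha\in[0,1]$ and $|v|\le1$ let
$$g_\alpha(v)=(1-\alpha)v+\alpha g(v),\qquad c_\alpha(v)=(v,g_\alpha(v),\dots,g_\alpha(v)).$$
Define
$$A_m(y)=\Big(\frac{2m+y_n}{3},\ (-1)^{m+1}y_1,\dots,(-1)^{m+1}y_{n-1}\Big).$$
Let $B_j$ add $2$ to the $j$th coordinate and change the sign of all the others.

A *cell* is an interval $I$ together with an affine map $A$, and its *box* is $A(Q)$. The cells of level $0$ are $([2i-1,2i+1],B_1^i)$ for $i\in\mathbb Z$. The children of $(I,A)$ are the thirds of $I$, from left to right, with maps $AA_{-1},AA_0,AA_1$. Their boxes tile $A(Q)$. At level $l$, the singular values of the linear part of $A$ lie within a factor $3$ of $3^{-l/n}$.

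Direct substitution gives $A_{m+1}=A_mB_n$ and $B_jA_{-1}=A_1B_{j-1}$, where $B_0=B_n$. By induction on the level, the right neighbour of $(I,A)$ has map $AB_j$ for some $j$.

On each cell of level $l$, define $P_{l,\alpha}=Ac_\alpha(v)$, where $v\in[-1,1]$ is the increasing affine coordinate of $I$. These polygons are continuous. Also $P_{l,1}=P_{l+1,0}$, because $c_1((2m+v)/3)=A_mc_0(v)$.

**Smoothing.** Let $\zeta$ be a smooth even probability density, positive exactly on $(-\frac14,\frac14)$. For $t\le1$ write $t^n=3^{-\tau}$, $l=\lfloor\tau\rfloor$ and $\alpha=\sigma(\tau-l)$, and set
$$\gamma_t(u)=\int\zeta(w)\,P_{l,\alpha}(u+3^{-l-\alpha}w)\,dw.$$
This is smooth in $(u,t)$, since $\sigma$ is flat at $0$ and $1$. The central cell has the linear map $A_0^l$ and $c_\alpha$ is odd, so $\gamma_t(0)=0$.

On a cell, write $\gamma_t=A\hat c(v)$. The arc $\hat c$ depends only on $\alpha$ and on the indices $j$ at the two ends of the cell. There are thus finitely many smooth families of such arcs. Rescaling them gives (2.3).

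Consider the end $v=1$; the other end is symmetric. On $[\frac13,1]$, each coordinate of $c_\alpha$ equals $1-\lambda(1-v)$ with some $\lambda\in[1,3]$. The next cell continues the polygon by $B_jc_\alpha(v-2)$. Hence on $[\frac13,\frac53]$ the $j$th coordinate remains affine, while the others equal $1-\lambda|1-v|$. Averaging against $\zeta$ shows that:

1. $\hat c_1'>0$ on $(-1,1)$;
2. $\hat c$ maps $(-1,1)$ into the interior of $Q$;
3. at each end, $\hat c$ crosses the facet shared with the adjacent box transversally, at a relative interior point.

On two adjacent cells, $\gamma_t$ is therefore an injective immersion. In the coordinates of the first cell it belongs to one of finitely many compact families, so it is uniformly bi-Lipschitz. This gives (2.4) for parameters in the same or adjacent cells.

By 2 and 3, the arc over a cell lies in the interior of the union of its own box and the two adjacent boxes. By compactness, its distance from the complement of that interior is at least $ct$. No other box of the same level meets that interior. This gives (2.4) in the remaining case.

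The first coordinate of $\gamma_1(u)$ is $u$. For $1\le t\le2$ put
$$\gamma_t(u)=ue_1+\sigma(2-t)(\gamma_1(u)-ue_1).$$
These curves are graphs of smooth periodic functions, and (2.3) and (2.4) persist. All the curves are proper, since the first coordinate differs from $u$ by at most $2$.

Finally, $\|\partial_t\gamma_t\|\le C$ gives the limit $\gamma_0$, which maps each cell into its box. The $3^l$ cells of level $l$ in $[-1,1]$ have boxes of equal volume that tile $Q$. Surjectivity and the integral formula follow on letting $l\to\infty$. □

**Lemma 2.3.** *There are a constant $\theta>0$, smooth functions $U(x,t)$ and $q(x,t)\ge0$ on $\mathbb R^n\times(0,2]$, and a vector field $V$ with $\|V\|\le C$, with the following properties.*

*(a) The operator $\partial_t+V\cdot\nabla$ annihilates $U$ and $q$.*

*(b) $\nabla U\ne0$ everywhere, and $\nabla U,\nabla q$ are independent where $q>0$. Also $U=q=0$ exactly when $x=0$.*

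*(c) The set $q\le2$ is the tube of radius $\sqrt2\,\theta t$ about $\gamma_t$. There $\gamma_t(U)$ is the point of the curve nearest to $x$, and*
$$q=\frac{\|x-\gamma_t(U)\|^2}{(\theta t)^2},\qquad \nabla U\perp\nabla q,\qquad ct^{n-1}\le\|\nabla U\|\le Ct^{n-1},\qquad\|\nabla q\|=\frac{2\sqrt q}{\theta t}.$$
*In this tube, the derivatives in $(x,t)$ of order $i=1,2$ are $O(t^{n-i})$ for $U$ and $O(t^{-i})$ for $q$.*

*Proof.* Primes denote derivatives in $u$. Let $\theta$ be small and $\operatorname{dist}(x,\gamma_t)<2\theta t$. By (2.4), all $u$ with $\|x-\gamma_t(u)\|<2\theta t$ lie in an interval of length at most $C\theta t^n$. On that interval $\|x-\gamma_t\|\le C\theta t$. By (2.3) and the bound $\|\gamma_t'\|\ge ct^{1-n}$ from (2.4),
$$\tfrac12\partial_u^2\|x-\gamma_t\|^2=\|\gamma_t'\|^2-(x-\gamma_t)\cdot\gamma_t''\ge\tfrac12\|\gamma_t'\|^2.$$
Thus $x=\gamma_t(U)+\xi$ for a unique $U$ and a unique $\xi\perp\gamma_t'(U)$ with $\|\xi\|<2\theta t$. Put $q=\|\xi\|^2/(\theta t)^2$. The implicit function theorem gives smoothness, and
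$$\nabla U=\frac{\gamma_t'}{\|\gamma_t'\|^2-\xi\cdot\gamma_t''},\qquad\nabla q=\frac{2\xi}{(\theta t)^2}.$$
Near a given $t_0$, rescale $x$ and $t$ by $t_0$, and $u$ by $t_0^n$. The curve then has bounded derivatives of orders one to three, and the equation $(x-\gamma_t)\cdot\gamma_t'=0$ is uniformly nondegenerate in $u$. This proves the derivative bounds in (c).

On this tube set
$$V=\sigma(3-q)\Big[\partial_t\gamma_t+\frac\xi t-\frac{\xi\cdot\partial_t\gamma_t'}{\|\gamma_t'\|^2}\,\gamma_t'\Big],$$
with the curve evaluated at $U$, and set $V=0$ elsewhere. This field is smooth and, by (2.3), bounded. Its flow therefore consists of diffeomorphisms of $\mathbb R^n$.

Fix $u$, and let $\xi(t)$ solve
$$\dot\xi=\xi/t-(\xi\cdot\partial_t\gamma_t')\gamma_t'/\|\gamma_t'\|^2$$
from an initial vector normal to the curve. Then $\xi$ remains normal and $\|\xi\|/t$ is constant. Hence, where $q\le2$, the integral curves of $V$ are the paths $\gamma_t(u)+\xi(t)$, and they preserve $U$ and $q$ in both time directions.

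At $t=2$ the tube coordinates are $U=x_1$ and $q=(2\theta)^{-2}\sum_{i\ge2}x_i^2$. Use these formulas on all of $\mathbb R^n$ at $t=2$, and transport them by the flow. This defines $U$ and $q$ globally without changing them where $q\le2$. Properties (a) and (b) follow. □

Put $t_*=t(x^*)$, $\delta=t_*^n/4$ and $\chi=\sigma(|U|/\delta)$. For $t\le1$ define
$$F=(1-\chi)\frac q{1+q}+\chi\big[3+|U|-t^nq\,\sigma(2-q)\big]. \tag{2.5}$$
This function is smooth, and the bracket is at least $1$. It follows that $p$ is locally Lipschitz. Stationarity will be understood in terms of Clarke's generalized gradient $\partial p$ [4].

**Theorem 2.1.** *The point $x^*$ is a strict local maximizer of $p$.*

*Proof.* Near $x^*$ we have $z>1$, so $p=-F(x,t(x))$. By Lemma 2.3(b), $F$ vanishes at $x^*$ and is positive elsewhere. □

**Theorem 2.2.** *Let $x\ne x^*$ and $h(x)>-\varepsilon/4$. Then $\nabla F\ne0$ at $(x,t(x))$, and*
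$$\|\eta+\nabla F\|\le C\nu\|\nabla F\|\qquad\text{for every }\eta\in\partial p(x). \tag{2.6}$$
*In particular, for small $\nu$ the point $x$ is not stationary.*

*Proof.* Write (2.5) as $F=E(U,q,t)$. The bracket exceeds $q/(1+q)$, so $|E_U|\ge\chi>0$ when $U\ne0$. When $U=0$, we have $q>0$ and $E_q=(1+q)^{-2}$. Lemma 2.3(b) now gives $\nabla F\ne0$, since $\nabla q=0$ where $q=0$.

By Lemma 2.3(a), $\partial_tF=-V\cdot\nabla F+E_t$. The term $E_t$ vanishes for $q\ge2$. For $q\le2$, orthogonality of $\nabla U$ and $\nabla q$ gives
$$|E_t|\le2n\chi t^{n-1}\le C|E_U|\,\|\nabla U\|\le C\|\nabla F\|.$$
Thus $|\partial_tF|\le C\|\nabla F\|$.

Almost everywhere near $x$ we have $\nabla p=-\nabla F-(\partial_tF)\nabla t$, with $\|\nabla t\|\le\nu$. Taking limits and convex hulls proves (2.6). □

Theorems 2.1 and 2.2 establish (P1) and (P2). The next theorem gives (P3), whatever basins lie in between.

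**Theorem 2.3.** *In the set $\{h<-\varepsilon/2\}$, the functions $p$ and $f$ have the same local minimizers. Property (P3) holds for every isolated minimizer in this set.*

*Proof.* There $p=z\sigma(-z)$, which is a strictly increasing function of $f$. Take a small closed ball $B$ about the isolated minimizer $x_2^*$, inside this set and inside its basin. For $x''$ near $x_2^*$ we have $p(x'')<\min_{\partial B}p$. So on any chord of $B$ through $x''$, the minimum of $p$ is attained at an interior point. □

If $f$ has finitely many local minimizers, as in [15], a sufficiently small $\varepsilon$ covers all the lower basins.

## 3. The search and a solution algorithm

### 3.1. SEARCH DIRECTIONS AND STEP LENGTHS

Let $D(x)=\nabla F/\|\nabla F\|$, evaluated at $(x,t(x))$. Call a unit vector $d$ *admissible* at $x$ if $\|d-D(x)\|\le\beta$. By (2.6), for small $\nu$ the normalized negative gradient of $p$ is admissible wherever $h>-\varepsilon/4$ and $x\ne x^*$. The same holds for any generalized gradient. The vector $D(x)$ is itself admissible, and computing it requires only $T_x$.

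The search consists of two runs, started at $x_0=\gamma_{t_*}(\pm t_*^n/2)$. With $t_i=t(x_i)$ and $U_i=U(x_i,t_i)$, a run proceeds as follows.

- If $h(x_i)\le-\varepsilon/4$, it *succeeds* and returns $x_i$.
- Otherwise, if $R(x_i)\le r_0$, it *succeeds* and returns $y_{x_i}$. This case cannot occur when $s=1$.
- Otherwise, if $|U_i|\ge1$, it *exits*.
- Otherwise, it sets $x_{i+1}=x_i+\beta t_id_i$ with any admissible $d_i$.

We treat the run with the plus sign. For the other run, replace $U$ by $-U$.

**Lemma 3.1.** *For sufficiently small $\beta$ and $\nu$, we have $\delta\le U_0\le t_0^n$, and throughout the run*
$$q(x_i,t_i)\le1,\qquad ct_i^n\le U_{i+1}-U_i\le t_i^n,\qquad F(x_{i+1},t_{i+1})>F(x_i,t_i).$$

*Proof.* By (2.3), $\|x_0\|\le Ct_*$, so $|t_0-t_*|\le C\nu t_*$. At $(x_0,t_*)$ we have $q=0$ and $U=t_*^n/2$. Lemma 2.3(c) gives $q(x_0,t_0)\le C\nu$ and $|U_0-t_*^n/2|\le C\nu t_*^n$. This proves the initial assertions.

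Suppose that $q\le1$ and $U\ge\delta$ at $(x_i,t_i)$, and write $t=t_i$. At such a point $F=3+U-t^nq$ and $\nabla F=\nabla U-t^n\nabla q$. By Lemma 2.3(c),
$$ct^{n-1}\le\|\nabla F\|\le Ct^{n-1},\qquad D\cdot\nabla U\ge ct^{n-1},\qquad D\cdot\nabla q\le-cq/t.$$
The step changes $x$ by $\beta t$, and it changes $t$ by at most $\nu\beta t\le\beta^2t$. The first derivative bounds show that the segment from $(x_i,t_i)$ to $(x_{i+1},t_{i+1})$ stays in $\{q<2\}$. Taylor's formula gives
$$U_{i+1}-U_i=\beta t\,D\cdot\nabla U+O(\beta^2t^n),$$
$$q(x_{i+1},t_{i+1})\le(1-c\beta)\,q(x_i,t_i)+C\beta^2.$$
It also shows that $3+U-t^nq$ changes by $\beta t\|\nabla F\|+O(\beta^2t^n)$. Fixing $\beta$ small completes the induction. □

Thus $p$ decreases at every step, except possibly at a final step into $\{h\le-\varepsilon/4\}$.

**Theorem 3.1.** *For a sufficiently small fixed $\nu$, both runs stop. Their total number of iterates $N$ and total length $\ell$ satisfy*
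$$N\le C\int_Qr(x)^{-n}\,dx,\qquad \ell\le C\int_Qr(x)^{1-n}\,dx. \tag{3.1}$$
*A successful run returns a point with $h\le-\varepsilon/4$. If both runs exit, then*
$$\min_Xh\ \ge\ \min_iR(x_i)^s-\varepsilon\ >\ -\varepsilon, \tag{3.2}$$
*where $i$ ranges over both runs. In particular, a run succeeds whenever $\min_Xf\le f(x^*)-\varepsilon$.*

*Proof.* Since $t_i\ge\nu r_0$, Lemma 3.1 shows that the runs stop. If $R(x_i)\le r_0$, then Lemma 2.1 gives $h(y_{x_i})\le3r_0^s-\varepsilon=-\varepsilon/2$.

Let $u\in[U_i,U_{i+1}]$, or let $i=0$ and $u\in[0,U_0]$. Then $|u-U_i|\le t_i^n$. Passing from $x_i$ through $\gamma_{t_i}(U_i)$ and $\gamma_{t_i}(u)$ to $\gamma_0(u)$, we obtain
$$\|x_i-\gamma_0(u)\|\le Ct_i=C\nu\,r(x_i)\le\tfrac12r(x_i), \tag{3.3}$$
once $\nu$ is fixed small enough.

If both runs exit, these intervals and their negative counterparts cover $[-1,1]$. Every point of $X$ is then within $r(x_i)/2$ of some iterate. Since no iterate succeeded, $r(x_i)\le R(x_i)$, and Lemma 2.1 gives (3.2).

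By (3.3), $r(\gamma_0(u))\le\frac32r(x_i)$ on $[U_i,U_{i+1}]$. Lemma 3.1 therefore gives
$$\int_{U_i}^{U_{i+1}}r(\gamma_0(u))^{-n}du\ge c,\qquad\int_{U_i}^{U_{i+1}}r(\gamma_0(u))^{1-n}du\ge c\,r(x_i).$$
Except for the last step of each run, these intervals lie in $[-1,1]$ and do not overlap. Sum the inequalities and apply the integral formula of Lemma 2.2. The remaining bounded terms are absorbed because $r\le1$. □

### 3.2. ALGORITHM

Let $X$ be a cube of side $1$ that contains the level set of the starting point. Let $2^{-J}$ be the required accuracy. The cube $Q$ is always centred at the current $x^*$.

1. Find a local minimizer $x^*$ no higher than the starting point, and set $j:=0$.
2. Form (2.2) at $x^*$ with $\varepsilon=2^{-j}$, and perform the two runs.
3. If a run returns a point, minimize $f$ locally from it, take the result as the new $x^*$, and go to 2.
4. If $j<J$, set $j:=j+1$ and go to 2. Otherwise stop.

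Let $G$ be the value of $f(x^*)-\min f$ after Step 1.

**Theorem 3.2.** *The algorithm forms at most $4G+1+8J$ filled functions and stops with $f(x^*)<\min f+2^{-J}$. For $j\ge1$, every filled function is formed at a point with $f(x^*)<\min f+2\varepsilon$.*

*Proof.* Each success lowers $f(x^*)$ by at least $\varepsilon/4$, so stage $0$ has at most $4G$ successes. By (3.2), each stage ends with a gap below $\varepsilon$. The next stage therefore begins with a gap below twice its own tolerance, and it has at most seven successes. □

None of the proofs above uses the local minimality of $x^*$, so the local minimizations are optional. No list of visited points or unexplored regions is kept.

Each step needs one Taylor polynomial, the value (2.1), and a nearest point on $\gamma_t$. The last two require no further evaluations of $f$, although for $s\ge3$ computing (2.1) is a polynomial optimization problem. The flow of $V$ is never computed, since the iterates stay in the tube.

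## 4. Cost of the search

In this section $X$ is a cube of side $1$ containing $x^*$ and a global minimizer of $f$ on $\mathbb R^n$. Put
$$\Delta=f-\min f,\qquad\phi=(\Delta+\varepsilon)^{1/s}.$$

Call a finite set $\mathcal E$ an *$\varepsilon$-certificate* if every $\tilde f\in\mathcal F_s(1)$ that agrees with $f$ near $\mathcal E$ satisfies $\min_X\tilde f>\min_Xf-\varepsilon$. Let $N^*(\varepsilon)\ge1$ be the least size of such a set.

Consider any deterministic method that always stops at an evaluated point of $X$ with gap below $\varepsilon$, for all objectives in $\mathcal F_s(1)$. On $f$, its evaluation points form a certificate, whatever local information it receives. It therefore makes at least $N^*(\varepsilon)$ evaluations.

We use two elementary estimates. First, suppose that $\Delta(x^*)\le2\varepsilon$ and $r(x)<1$. Lemma 2.1 and $\varepsilon=6r_0^s$ give
$$\|x-y_x\|\le r(x),\qquad\phi(y_x)^s\le3R(x)^s+2\varepsilon\le15\,r(x)^s. \tag{4.1}$$
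Second, for a nonempty finite set $Z$, polar coordinates about each of its points give
$$\int_Q\max\{\operatorname{dist}(x,Z),r_0\}^{-n}dx\le C|Z|\log(2/\varepsilon). \tag{4.2}$$

**Theorem 4.1.** *Suppose that $f\in\mathcal F_s(1/4)$ and $\Delta(x^*)\le2\varepsilon$. Then*
$$N\le C\,N^*(\varepsilon)\quad(s=1,2),\qquad N\le C\,N^*(\varepsilon)\log(2/\varepsilon)\quad(s\ge3).$$

*Proof.* Fix $\psi\in\mathcal F_s(\Lambda)$, supported in the unit ball, with $\psi(0)=1$. Put $K=(4\Lambda/3)^{1/s}$. We make the following choices for $s\le2$.

- For $s=1$, take $\psi(x)=(1-\|x\|)_+$. Then $K=4/3$.
- For $s=2$, take $\psi(x)=1-2\|x\|^2$ when $\|x\|\le\frac12$, and $\psi(x)=2(1-\|x\|)_+^2$ otherwise. Then $\Lambda=4$ and $K=4/\sqrt3$.

Let $\mathcal E$ be a certificate. For $y\in X$, the function
$$\tilde f=f-\phi(y)^s\,\psi\Big(\frac{\cdot-y}{K\phi(y)}\Big)$$
belongs to $\mathcal F_s(1)$, and $\tilde f(y)=\min f-\varepsilon$. It cannot agree with $f$ near $\mathcal E$. Hence
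$$\operatorname{dist}(y,\mathcal E)\le K\phi(y)\qquad(y\in X). \tag{4.3}$$
By (4.1) and (4.3), wherever $r<1$ we have $r\ge c\max\{\operatorname{dist}(\cdot,\mathcal E),r_0\}$. Now (3.1) and (4.2) give the logarithmic bound.

Let $s\le2$. For $s=1$, $\phi$ has Lipschitz constant $\lambda=1/4$. For $s=2$, the inequality $\Delta(x-4\nabla f(x))\ge0$ yields $\|\nabla f\|^2\le\Delta/2$, so we may take $\lambda=1/\sqrt8$. In both cases $K\lambda\le5/6$.

If $e\in\mathcal E$ is nearest to $y\in X$, then (4.3) implies
$$\|y-e\|\le6K\phi(e),\qquad\phi(y)\ge\phi(e)/2.$$
The points assigned to each $e$ thus contribute at most a constant to $\int_X\phi^{-n}$. Therefore
$$\int_X\phi^{-n}\le C|\mathcal E|. \tag{4.4}$$

Let $\pi:\mathbb R^n\to X$ be the folding map given by repeated reflection in the facets of $X$. It is $1$-Lipschitz and fixes $X$. Where $r(x)<1$, (4.1) gives
$$\phi(\pi x)\le\phi(y_x)+\|x-y_x\|\le16\,r(x).$$
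Since $Q$ is a period cube of $\pi$,
$$\int_Qr^{-n}\le2^n+32^n\int_X\phi^{-n}.$$
Combining this with (3.1) and (4.4) completes the proof. □

Since $r\ge r_0$, we always have $N\le C\varepsilon^{-n/s}$. By (4.3) for a constant objective, this is the optimal worst-case order for every $s$. Many objectives cost much less.

**Theorem 4.2.** *(a) Suppose that $\Delta(x^*)\le2\varepsilon$, and that $\Delta\ge\kappa\operatorname{dist}(\cdot,Z)^s$ on $X$ for some $\kappa>0$ and some finite set $Z$. Then*
$$N\le C_f\log(2/\varepsilon),\qquad\ell\le C_f,$$
*where $C_f$ depends only on $n,s,\kappa$ and $|Z|$. For $s\ge2$, the growth condition holds if $f$ has a positive definite Hessian at each global minimizer in $X$.*

*(b) Suppose that $s\ge3$, that $x^*$ is the unique global minimizer, and that $\nabla^2f(x^*)$ is positive definite. Choose a small open ball $B$ about $x^*$ on which $T_{x^*}(y)\ge\|y-x^*\|^s$, and replace $X$ by $X\setminus B$ in (2.1). For all small $\varepsilon$, the search proves that $f(x^*)=\min_Xf$ exactly, in a number of steps bounded independently of $\varepsilon$.*

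*Proof.* (a) Where $r<1$, (4.1) gives $\operatorname{dist}(x,Z)\le(1+(15/\kappa)^{1/s})\,r(x)$. Apply (3.1), (4.2) and the local integrability of $\|x\|^{1-n}$. Nondegenerate minimizers in $X$ are finite in number and give quadratic growth, which implies the stated growth on the bounded set $X$.

(b) Taylor's formula proves $h\ge0$ on $B$. Let $a=\min_{X\setminus B}h>0$. Lemma 2.1 gives $R^s\ge a/3$ everywhere. For $\varepsilon<a/3$ both runs exit, (3.1) is bounded independently of $\varepsilon$, and (3.2) proves $h>0$ on $X\setminus B$. □

Removing a ball about the incumbent, as in (b), is a standard device in complete search [8].

These bounds can be summed over the stages of Theorem 3.2. Each filled function at stage $0$ costs at most $C$ steps, and $N^*$ is nonincreasing in $\varepsilon$. With $\varepsilon=2^{-J}$, the total number of iterates in Step 2 is therefore at most $C(1+G)$ plus any applicable one of the following:

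- $C\varepsilon^{-n/s}$, for every $f\in\mathcal F_s(1)$;
- $CN^*(\varepsilon)\log(2/\varepsilon)$, when $s\le2$ and $f\in\mathcal F_s(1/4)$;
- $C_f\log^2(2/\varepsilon)$, under the growth condition of Theorem 4.2(a).

The last theorem explains why the dependence of $p$ on the higher values of $f$ is needed.

**Theorem 4.3.** *(a) Let $\Pi$ be $C^1$ on $(\mathbb R^n\setminus\{x^*\})\times[0,\infty)$. Suppose that $\Pi(x,h(x))$ has no stationary point in $\{h>0\}$, for every smooth $f$ with bounded derivatives and a local minimum at $x^*$. Then $\Pi$ does not depend on its second argument.*

*(b) Let $\Gamma$ be a fixed union of $M\ge1$ curves of total length $\ell$. Suppose that $\Gamma$ meets $\{h<0\}$ whenever $f\in\mathcal F_s(1)$ has a local minimum at $x^*$ and $\min_Xh\le-\varepsilon$. Then*
$$M+\ell\ge c\,\varepsilon^{(1-n)/s}.$$

*Proof.* (a) Suppose that $\partial_a\Pi(x,a)\ne0$ at a point with $a>0$. Choose a smooth $f$, compactly supported away from $x^*$, with $f(x)=a$ and $\nabla f(x)=-\nabla_x\Pi/\partial_a\Pi$. Then $x$ is stationary, a contradiction.

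(b) Put $b=K\varepsilon^{1/s}$. If some $y\in X$ were farther than $b$ from $\Gamma\cup\{x^*\}$, then $f=-\varepsilon\psi((\cdot-y)/b)$ would violate the hypothesis. So the $b$-neighbourhood of this set covers $X$. Its volume is at most $C(Mb^n+\ell b^{n-1})$, and $b\le K$. □

A threshold-free function as in (a) has the same descent trajectories in $\{h\ge0\}$ for every $f$. To guarantee success from prescribed initial points, it must pay the cost in (b) on every objective for which $x^*$ is globally optimal. Under Theorem 4.2(a), our search has $M=2$ and $\ell\le C_f$.

The test functions in (b) also apply to (1.1). Its trajectories are rays until they meet the bump, so the same guarantee on $\mathcal F_s(1)$ requires at least $c\,\varepsilon^{(1-n)/s}$ prescribed initial points.

## 5. Conclusions

In (1.1), the values of $f$ above the current level deflect the search paths slightly. In (2.2) they determine the resolution of the search. Property (P2) survives because the valley moves at bounded speed as the resolution changes. Under the assumptions of Theorem 4.1 with $s\le2$, the resulting descent certifies each objective within a constant factor of the least possible number of evaluations.

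The method requires a valid bound $H$. The constants $\theta,\beta,\nu$ are shown to exist but have not been computed, and the bounds on the number of steps are at least exponential in $n$. We report no numerical experiments and claim no advantage in evaluations over the best covering methods. It remains open whether the extra logarithm in the complete algorithm can be removed without storing unexplored regions.
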